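# Reconstructing multifractals from Rényi's entropy: Two sharp thresholds for isotropic coarse graining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Rényi's entropy, known as a function of the resolution, determines a compactly supported probability measure on $\mathbb R^d$ up to an isometry. The measure is coarse grained with a rotation invariant window. For a Baire generic continuous modification of the Gaussian window, and any one order $\alpha>0$ other than $2,3,\dots$, the answer is yes for every such measure in the plane. It is also yes in every dimension if the support is totally disconnected, if the points with singularity exponent below $1$ are dense in the support, or if the support is the attractor of finitely many positive homotheties. The ambient dimension $2$ and the exponent $1$ are both sharp. We construct non-congruent pairs of measures, in $\mathbb R^3$ and on four circles in $\mathbb R^6$, whose Rényi entropies agree for all orders, resolutions and isotropic windows. The counterexamples cover the exact Gaussian window. The positive results are not claimed for it.

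## I. INTRODUCTION

Rényi's entropies [1] are used in two different ways. For a finite distribution they form a complete description, since together they fix the list of probabilities. For a multifractal one keeps only their growth rates under refinement of a grid, the generalized dimensions $D_q$ of Hentschel and Procaccia [2]. Jizba and Arimitsu [3] set out to join the two uses. They recovered the distribution of the information content from the entropies of all orders by Laplace inversion, and took this reconstruction theorem as evidence that Rényi's entropies carry the full information about a multifractal. They also noted that their argument does not readily extend to multifractal systems.

There are two obstacles. At a fixed resolution the entropies give the masses of the cells but not their positions. In the limit of fine resolution the numbers $D_q$ do not change under bi-Lipschitz deformations. Position can therefore be encoded only in the way the entropy varies with the resolution. In this paper we ask how much is encoded there when the coarse graining has no preferred direction.

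Several earlier problems are related. In multifractal rigidity [4] one tries to recover a dynamical system of a prescribed type from its dimension spectra. On the line, Guo, Wu, Shamai and Verdú [5] conjectured that Shannon's entropy along the heat flow determines a law up to translation and reflection. Special cases were proved in [6,7], and a counterexample has recently appeared [8]. In higher dimension, Boutin and Kemper [9] showed that a generic finite set is determined by its distribution of distances, which is the information in the entropy of order two. Mémoli and Needham [10] studied inverse problems for distances measured from a random point of the measure itself. Here we assume no dynamics and no finiteness of the support, and we work in any dimension.

A *window* is a bounded radial probability density $k$ on $\mathbb R^d$ which decays at least exponentially. With $k_l(x)=l^{-d}k(x/l)$, Rényi's entropy of a measure $\mu$ at resolution $l$ is
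$$
\mathcal I_\alpha(\mu;k,l)=\frac1{1-\alpha}\log_2\int (k_l*\mu)^\alpha\,dx ,\qquad \alpha>0, \tag{1.1}
$$
with Shannon's entropy at $\alpha=1$. The lower singularity exponent at a point $X$ of the support is
$$
a(X)=\liminf_{r\to0}\frac{\ln\mu(B(X,r))}{\ln r}.
$$
Let $\mathcal M_d$ be the set of compactly supported Borel probability measures on $\mathbb R^d$. Two of them are *congruent* if an isometry carries one to the other. Let $\mathcal H$ be the Banach space of continuous radial functions vanishing outside the unit ball, with the supremum norm.

**Reconstruction theorem.** *There is a dense $G_\delta$ set $\mathcal H_*\subset\mathcal H$ with the following property. Let $h\in\mathcal H_*$, let $k$ be the window proportional to $e^{-|x|^2/2+h(x)}$, and let $\alpha>0$, $\alpha\ne2,3,\dots$. Suppose that $\mu,\tilde\mu\in\mathcal M_d$ satisfy*
$$
\mathcal I_\alpha(\mu;k,l)=\mathcal I_\alpha(\tilde\mu;k,l)\qquad\text{for all } l>0 .
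$$
*Then $\mu$ and $\tilde\mu$ are congruent in each of the following cases, where $K=\operatorname{supp}\mu$:*

*(a) $d\le2$;*

*(b) $K$ is totally disconnected;*

*(c) the points with $a(X)<1$ are dense in $K$;*

*(d) the convex hull of $K$ is a polytope, and each of its edges contains infinitely many points of $K$.*

Nothing is assumed about $\tilde\mu$ beyond compact support. Case (b) contains all measures on Cantor sets, and case (c) all measures of Hausdorff dimension less than one. Case (d) contains every measure whose support is a cube, a Sierpiński gasket or a Menger sponge.

In Section II we identify the information contained in all isotropic Rényi entropies together, and show that one generic window and one order already carry it. This information gives a second flat metric on part of $\mathbb R^d$, for which the heat flow of $\mu$ solves the heat equation as well. The problem is then to compare the two metrics.

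In Section III we do this in the plane, by classifying the measures which admit two different metrics. In Section IV we turn the existence of a second metric into a differential equation for $\mu$ itself, and use it to treat cases (b)–(d).

In Section V we show that the number $2$ in (a) cannot be replaced by $3$, and that for $d\ge6$ the inequality in (c) cannot be replaced by $a(X)\le1$. This remains so if all windows and all orders are used. Section VI lists what is left open. Three appendices contain the more technical proofs.

## II. RÉNYI'S ENTROPY AT FINITE RESOLUTION

### A. Windows and distance laws

If the window in (1.1) is replaced by the indicator of the unit cube, the integral becomes $l^{d(1-\alpha)}$ times the usual partition function $\sum_ip_i^\alpha$, averaged over translations of the grid. Thus (1.1) is the isotropic form of the box entropy of [3]. For the relation of such smoothed sums to $D_q$ see [11].

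We call $\mu,\tilde\mu\in\mathcal M_d$ *isentropic* if their entropies agree for all orders, windows and resolutions. We call $\mu$ *reconstructible* if every $\tilde\mu\in\mathcal M_d$ isentropic with it is congruent to it. Moving either measure by an isometry does not affect these notions.

Let $X$ have law $\mu$, and write $\langle\cdot\rangle$ for the mean over $X$. For $x\in\mathbb R^d$ let $\nu_x$ be the law of the distance $|x-X|$. It determines, and is determined by, the values at $x$ of the polynomials
$$
P_n(x)=\langle|x-X|^{2n}\rangle,\qquad n\ge0 .
$$
Writing $g_t$ for the Gaussian density with covariance $tI$, we have
$$
\Delta P_n=2n(2n+d-2)P_{n-1}, \tag{2.1}
$$
$$
g_t*\mu=(2\pi t)^{-d/2}\sum_{n\ge0}\frac{(-1/2t)^n}{n!}P_n . \tag{2.2}
$$
The series converges locally uniformly with all derivatives. Convolution with $g_t$ is injective, so the polynomials $P_n$ determine $\mu$.

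Let $\Lambda$ be the image of Lebesgue measure under $x\mapsto\nu_x$. It records which distance laws occur and how often, but not where. A tilde will always refer to the second measure $\tilde\mu$.

**Proposition 1.** *For $\mu,\tilde\mu\in\mathcal M_d$ the following are equivalent:*

*(i) they are isentropic;*

*(ii) $\int(f*\mu)^n dx=\int(f*\tilde\mu)^n dx$ for all $n\ge1$ and all continuous radial $f$ of compact support;*

*(iii) $\int\prod_{j=1}^n\langle e^{-s_j|x-X|^2}\rangle\,dx$ is the same for both measures, for all $n\geq 1$ and all $s_j>0$;*

*(iv) $\Lambda=\tilde\Lambda$.*

*When they hold, the sets $\{\nu_x:x\in\mathbb R^d\}$ and $\{\tilde\nu_x:x\in\mathbb R^d\}$ coincide.*

*Proof.* Regard a radial $f$ as a function on $[0,\infty)$ and put $F_f(\nu)=\int f\,d\nu$. Then $f*\mu(x)=F_f(\nu_x)$, so (iv) implies the other statements.

Statement (i) gives (ii) for $f\ge0$. The general case follows because both sides, evaluated at $sf_++s'f_-$, are polynomials in $(s,s')$.

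By polarization, (ii) says that $\int F_{f_1}\cdots F_{f_n}\,d\Lambda$ is the same for both measures whenever the $f_j$ are continuous with compact support. Statement (iii) says this for Gaussians $f_j$. Let $S$ be the compact metrizable space of measures of mass at most one on $[0,\infty)$, with the vague topology. For either class of functions, the $F_f$ are continuous on $S$ and separate its points. By the Stone–Weierstrass theorem the finite measures $F_f\Lambda$ and $F_f\tilde\Lambda$ agree for each $f\ge0$ in the class. Countably many sets $\{F_f>0\}$ cover $S\setminus\{0\}$, and (iv) follows.

Finally, $\nu_x$ is continuous in $x$ and tends to $0$ in $S$ as $|x|\to\infty$. Hence $\{\nu_x\}$ is exactly the support of $\Lambda$ in $S\setminus\{0\}$. ∎

### B. Some observations about isentropic measures

Let $\mu$ and $\tilde\mu$ be isentropic.

**1. The ambient dimension can be changed.** If a measure lives on $\mathbb R^e\subset\mathbb R^d$, the integral in (iii) over $\mathbb R^d$ is $(\pi/\sum_js_j)^{(d-e)/2}$ times the integral over $\mathbb R^e$. Two measures on $\mathbb R^e$ are therefore isentropic there if and only if they are isentropic in $\mathbb R^d$.

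**2. The supports span affine spaces of equal dimension.** Centre $\mu$ and let $\Sigma$ be its covariance matrix. Then
$$
P_1=|x|^2+\operatorname{tr}\Sigma,\qquad P_2-P_1^2=4x\cdot\Sigma x+O(|x|).
$$
The law of $(P_2-P_1^2)/4P_1$ under normalized Lebesgue measure on $\{P_1\le R\}$ is determined by $\Lambda$. As $R\to\infty$ it tends to the law of $\omega\cdot\Sigma\omega$, with $\omega$ uniform on the unit sphere. Multiplication by an independent $\chi^2_d$ variable gives a law with Laplace transform $\det(I+2s\Sigma)^{-1/2}$. So $\Sigma$ and $\tilde\Sigma$ have the same rank.

By these two observations, in proving that $\mu$ is reconstructible we may work in the affine span of its support.

**3. There is a matching map.** Consider the pairs $(x,y)$ with $P_n(x)=\tilde P_n(y)$ for all $n$. By Hilbert's basis theorem they form a real algebraic set. By Proposition 1 this set projects onto the whole $x$-space. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on $\mathbb R^d$ is real analytic on a dense open set [12]. We obtain a map $T:\mathbb R^d\to\mathbb R^d$, analytic on a dense open set, with
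$$
\tilde P_n\circ T=P_n\qquad\text{for all } n . \tag{2.3}
$$
If $T$ agrees with an isometry on a nonempty open set, then (2.3) holds everywhere for that isometry, both sides being polynomials. In that case $\mu$ and $\tilde\mu$ are congruent.

**4. There is a second Laplacian.** Suppose $T$ is an analytic diffeomorphism on a connected open set $U$. Let $\Delta'$ be the Laplacian of the Euclidean metric pulled back by $T$. Applying (2.1) to both measures gives
$$
(\Delta'-\Delta)P_n=0\quad\text{on } U,\qquad\text{for all } n . \tag{2.4}
$$
If $\Delta'=\Delta$, the two metrics agree and $T$ is an isometry on $U$.

### C. One window and one order

**Theorem 1.** *There is a dense $G_\delta$ set $\mathcal H_*\subset\mathcal H$ such that, for $h\in\mathcal H_*$ and $k\propto e^{-|x|^2/2+h}$, the following holds. If $\mu,\tilde\mu\in\mathcal M_d$ and $\mathcal I_\alpha(\mu;k,\cdot)=\mathcal I_\alpha(\tilde\mu;k,\cdot)$ for one $\alpha>0$, $\alpha\neq2,3,\dots$, then $\mu$ and $\tilde\mu$ are isentropic.*

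The proof is in Appendix A. A generic window has small ripples of many shapes at many scales, and varying $l$ brings them into play one at a time. The restriction on $\alpha$ ensures that no Taylor coefficient of degree at least two of the entropy density vanishes. The ripples then test all the integrals in Proposition 1(ii).

Some restriction on $\alpha$ is necessary. The entropy of order two depends only on $|\hat\mu|$. For any window it therefore fails to distinguish the uniform measures on the non-congruent sets $\{0,1,3\}+\{0,10,30\}$ and $\{0,1,3\}-\{0,10,30\}$.

It remains to prove that the measures in cases (a)–(d) are reconstructible.

## III. RECONSTRUCTION IN THE PLANE

**Theorem 2.** *For $d\le2$ every $\mu\in\mathcal M_d$ is reconstructible.*

Let $\tilde\mu$ be isentropic with $\mu$, and put both barycentres at the origin. The functions $P_1=|x|^2+\operatorname{tr}\Sigma$ and $\tilde P_1$ have the same range, so they are equal. Hence
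$$
|T(x)|=|x| . \tag{3.1}
$$
For $d=1$ this gives $T(x)=x$ or $T(x)=-x$ on some interval, and we are done. From now on $d=2$, with polar coordinates $(r,\theta)$.

### A. The angular derivatives

Put $v_n=\partial_\theta P_n$. These are polynomials, and $\Delta v_n=4n^2v_{n-1}$.

If all $v_n$ vanish, exactly one distance law occurs for each value of $P_1$. The same is then true of $\tilde\mu$, so $\tilde P_n=P_n$ and $\tilde\mu=\mu$.

Otherwise let $m$ be the first index with $v_m\ne0$. Multiplying $v_{m+j}$ by a positive constant depending only on $m$ and $j$, we get polynomials $w_j$ with
$$
w_0=v_m,\qquad \Delta w_0=0,\qquad\Delta w_{j+1}=w_j . \tag{3.2}
$$
Put $\phi=w_1/w_0$. By (3.2), $\phi$ is not constant on any open set.

Where $T$ is analytic it has the local form $(r,\theta)\mapsto(r,\psi(r,\theta))$, and (2.3) gives $v_n=\psi_\theta\,(\tilde v_n\circ T)$. In particular $\psi_\theta\ne0$ wherever $w_0\ne0$. So $T$ is a local diffeomorphism on a dense open set $\Omega$ on which $w_0\neq 0$. It follows that $\tilde m=m$ and
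$$
\frac{w_j}{w_0}=\frac{\tilde w_j}{\tilde w_0}\circ T\quad\text{on }\Omega . \tag{3.3}
$$

With $\beta=-\psi_r/\psi_\theta$ and $\gamma=1/\psi_\theta$, the second Laplacian is
$$
\Delta'=(\partial_r+\beta\partial_\theta)^2+r^{-1}(\partial_r+\beta\partial_\theta)+r^{-2}(\gamma\partial_\theta)^2 .
$$
Therefore $\Delta'-\Delta=(V+b)\partial_\theta$, where $b$ is a function and
$$
V=2\beta\,\partial_r+\Big(\beta^2+\frac{\gamma^2-1}{r^2}\Big)\partial_\theta .
$$
If $V$ vanishes on an open set, then locally $\psi=\pm\theta+\text{const}$, and the measures are congruent.

We may thus take a small flow box $U\subset\Omega$ of $V$ on which $V\ne0$ and $\nabla\phi\ne0$. By (2.4) we have $(V+b)w_j=0$, and hence $V(w_j/w_0)=0$ for every $j$. The level curves of $\phi$ in $U$ are the integral curves of $V$, so
$$
w_j=w_0\,F_j(\phi)\quad\text{on } U \tag{3.4}
$$
with analytic functions $F_j$. By (3.3) the same relations hold for $\tilde\mu$ on $T(U)$, with the same $F_j$.

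### B. The separable case

The measures which satisfy (3.4) are classified in Appendix B.

**Lemma 1.** *If (3.4) holds, then $F_2''\not\equiv0$ and*
$$
F_2''(\phi)\,|\nabla\phi|^2+F_2'(\phi)=\phi\quad\text{on } U. \tag{3.5}
$$
*Moreover, there are a point $x_0$, an integer $N\ge0$ and constants $c,c',\phi_0$ such that, in polar coordinates $(\rho,\vartheta)$ about $x_0$ and throughout the plane,*
$$
w_0=c\rho^N\cos(N\vartheta+c'),\qquad \phi=\phi_0+\frac{\rho^2}{4(N+1)} ,
$$
*and every $w_j/w_0$ is a polynomial in $\rho^2$.*

Apply the lemma to both measures. It gives $|\nabla\phi|^2=(\phi-\phi_0)/(N+1)$. By (3.5) this affine function of $\phi$ is determined by $F_2$. Hence $\tilde N=N$ and $\tilde\phi_0=\phi_0$. Equation (3.3) with $j=1$ now reads
$$
|T(x)-\tilde x_0|=|x-x_0|\qquad\text{for all } x\in\Omega . \tag{3.6}
$$
Letting $x\to0$ in $\Omega$ and using (3.1), we find $|\tilde x_0|=|x_0|$. After a rotation of $\tilde\mu$ we have $\tilde x_0=x_0$.

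If $x_0\ne0$, then by (3.1) and (3.6) the point $T(x)$ is either $x$ or its mirror image in the line through $0$ and $x_0$. By continuity one alternative holds on an open set, and the measures are congruent.

If $x_0=0$, then $N\ge1$, because $w_0$ has mean zero on circles about the origin. Integrating in $\theta$ and rotating each measure, we obtain
$$
P_n=\xi_n(r)+\eta_n(r)\cos N\theta,\qquad \tilde P_n=\tilde\xi_n(r)+\tilde\eta_n(r)\cos N\theta ,
$$
with coefficients polynomial in $r$. On the circle of radius $r$ the sequence $(P_n)$ sweeps out the segment with endpoints $\xi(r)\pm\eta(r)$. By Proposition 1 the two segments coincide. So $\tilde\xi(r)=\xi(r)$ and $\tilde\eta(r)=\pm\eta(r)$, with a sign independent of $n$. One sign occurs for infinitely many $r$, and is then valid for all $r$. A rotation by $\pi/N$ removes the minus sign. This proves Theorem 2. ∎

## IV. RECONSTRUCTION OF MULTIFRACTALS IN ANY DIMENSION

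**Theorem 3.** *A measure $\mu\in\mathcal M_d$ which satisfies one of the conditions (b), (c), (d) is reconstructible.*

By Section II B we may assume that $K$ spans $\mathbb R^d$ affinely. Passing to the span preserves all three conditions.

### A. Recovering the metric

Reading off a metric from a family of solutions or of distance functions is a familiar step in inverse problems [13]. In our situation it leads to the following criterion.

Let $\mathcal A$ be the set of operators
$$
L=\sum_{i,j}c_{ij}(x)\partial_i\partial_j+\sum_ic_i(x)\partial_i,\qquad c_{ij}=c_{ji},
$$
with polynomial coefficients, such that $LP_n=0$ for all $n$. To any operator of this form we attach
$$
A(x,X)=\sum_{i,j}c_{ij}(x)(x-X)_i(x-X)_j,\qquad C(x,X)=\sum_ic_{ii}(x)+\sum_ic_i(x)(x-X)_i .
$$
Then $t^2Lg_t(x-X)=(A-tC)\,g_t(x-X)$. For $L\in\mathcal A$, (2.2) gives
$$
\big\langle[A(x,X)-tC(x,X)]\,g_t(x-X)\big\rangle=0\qquad(x\in\mathbb R^d,\ t>0). \tag{4.1}
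$$

**Proposition 2.** *The measure $\mu$ is reconstructible if $\mathcal A=\{0\}$. It is also reconstructible if $K$ spans $\mathbb R^d$ affinely and, for every $L\in\mathcal A$,*
$$
A(x,X)=C(x,X)=0\qquad(x\in\mathbb R^d,\ X\in K). \tag{4.2}
$$

*Proof.* The gradients $\nabla P_n(x)$ span $\mathbb R^d$ outside a proper algebraic set. Otherwise, linear algebra over the field of rational functions would give a nonzero $L=\sum c_i\partial_i$ in $\mathcal A$. This is excluded by the first hypothesis. Under the second, the vector $(c_i(x))$ would be orthogonal to all differences of points of $K$, and so would vanish.

By (2.3), $T$ is therefore an analytic diffeomorphism on some connected open set $U$.

The equations $LP_n=0$ form a linear system for the coefficients of $L$, with polynomial entries. Choose a polynomial basis of its solutions over the field of rational functions. Outside a proper algebraic set, the values of this basis at $x$ span the solutions of the system at $x$. By (2.4), the coefficients of $\Delta'-\Delta$ at almost every point of $U$ are thus linear combinations of those of elements of $\mathcal A$.

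If $\mathcal A=\{0\}$, then $\Delta'=\Delta$ and we are done. In the second case (4.2) holds for $\Delta'-\Delta$ and $x\in U$, by continuity.

Fix $X\in K$ and put $q(x)=|x-X|^2$. For the operator $\Delta'-\Delta$ we have $\Delta'q-\Delta q=2C$, and the squared lengths of $dq$ in the two metrics differ by $4A$. In the coordinate $y=T(x)$, the function $\hat q=q\circ T^{-1}$ therefore satisfies
$$
|\nabla\hat q|^2=4\hat q,\qquad\Delta\hat q=2d .
$$
Applying $\frac12\Delta$ to the first equation and using the second gives $\|D^2\hat q\|^2=4d$ in the Hilbert–Schmidt norm. Hence
$$
\|D^2\hat q-2I\|^2=4d-8d+4d=0 .
$$
Subtracting the functions $\hat q$ which belong to two points $X,X'\in K$, we see that $x\cdot(X-X')$ is affine in $y$. Since $K$ spans, $T^{-1}$ is affine. The equation $D^2\hat q=2I$ then says that its linear part is orthogonal. ∎

### B. Cantor supports and small singularity exponents

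Equation (4.1) looks nonlocal, but it is equivalent to a differential equation for $\mu$. More generally, let $Q(x,X,t)$ be a polynomial with
$$
\langle Q(x,X,t)\,g_t(x-X)\rangle=0\qquad(x\in\mathbb R^d,\ t>0). \tag{4.3}
$$
Define the Hermite polynomials by $(-t\partial_w)^\beta g_t(w)=H_\beta(w,t)g_t(w)$. Each $H_\beta$ is $w^\beta$ plus $t$ times a polynomial of lower degree in $w$. So there is a finite expansion
$$
Q(x,X,t)=\sum_\beta b_\beta(X,t)\,H_\beta(x-X,t)
$$
with polynomials $b_\beta$. Convolution with $g_t$ is injective on compactly supported distributions, so (4.3) is equivalent to
$$
\sum_\beta(-t\partial)^\beta\big[b_\beta(\cdot,t)\,\mu\big]=0\qquad(t>0). \tag{4.4}
$$

*Proof of Theorem 3 in case (b).* Every $X_0\in K$ has arbitrarily small neighbourhoods $K'$ which are open and closed in $K$. The sets $K'$ and $K\setminus K'$ are at positive distance, so (4.4) holds for the restriction of $\mu$ to $K'$. Hence so does (4.3). Dividing by $\mu(K')$ and shrinking $K'$, we get $Q(x,X_0,t)=0$. For $Q=A-tC$ this is (4.2). ∎

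In case (c) the support may be connected, and we magnify $\mu$ around a point instead of cutting it. Blow-ups are used in a similar way to bound the dimension of measures under differential constraints [14]. The following lemma is proved in Appendix C.

**Lemma 2.** *If (4.3) holds and $a(X_0)<1$, then $Q(x,X_0,0)=0$ for all $x$.*

*Proof of Theorem 3 in case (c).* Apply Lemma 2 to $Q=A-tC$. By density, $A(x,X)=0$ for all $X\in K$. Then (4.1) shows that $Q=C$ also satisfies (4.3). A second application gives $C(x,X)=0$ on $K$, and (4.2) follows. ∎

If $\mu$ is carried by a set of Hausdorff dimension less than one, the mass distribution principle gives $a(X)<1$ almost everywhere, so (c) holds. Condition (c) also holds for a self-similar measure with positive weights $p_i$, ratios $r_i$ and arbitrary overlaps, as soon as $p_i>r_i$ for one $i$. Indeed, the fixed point of the $i$th map and all its images under the system have exponent at most $\ln p_i/\ln r_i$.

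### C. Supports with a polytope as convex hull

*Proof of Theorem 3 in case (d).* We show that $\mathcal A=\{0\}$. Let $L\in\mathcal A$, and let $\Pi$ be the convex hull of $K$.

Suppose $X_0\in K$ is the point of $\Pi$ nearest to $x$. As $t\to0$, the probability measure proportional to $g_t(x-X)\,d\mu(X)$ concentrates at $X_0$. So (4.1) gives $A(x,X_0)=0$.

For a vertex $X_0$ this applies on an open set of points $x$. Hence $A(x,X_0)=0$ for all $x$.

Now fix an edge, and let $\pi$ be the orthogonal projection onto its line. For each $X_0\in K$ inside the edge, the argument applies on a relatively open part of the hyperplane $\pi^{-1}(X_0)$. The polynomial $A(x,\pi(x))$ thus vanishes on infinitely many parallel hyperplanes, and so vanishes identically.

For generic $x$, the polynomial $A(x,\cdot)$, of degree at most two, now has three distinct zeros on the line of each edge. It therefore vanishes on all edges. A face of dimension at least two has at least three facets, which lie in distinct hyperplanes of its span. By induction on the dimension, $A(x,\cdot)$ vanishes on every face, including $\Pi$. Hence all $c_{ij}$ are zero.

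Equation (4.1) becomes $\langle C\,g_t(x-X)\rangle=0$. The same concentration argument gives $\sum_ic_i(x)(x-X_0)_i=0$ for all $x$ and all vertices $X_0$. So all $c_i$ are zero as well. ∎

Let $K$ be the attractor of finitely many homotheties $x\mapsto r_ix+(1-r_i)z_i$, with $0<r_i<1$. Its convex hull is that of the points $z_i$, and an edge $[z_i,z_j]$ contains all the points $z_i+r_i^n(z_j-z_i)$ of $K$. So (d) holds for *every* measure with this support, with no separation or self-similarity condition on the measure.

The proof also shows that the exceptions to reconstruction obey an algebraic constraint. We have $\mathcal A=\{0\}$ as soon as, at one point $x$, one maximal minor of the matrix of first and second derivatives of the $P_n$ is nonzero. For the uniform measure on a cube we have just seen that $\mathcal A=\{0\}$, so such a point and minor exist. Fix them. The minor is a polynomial in finitely many moments of $\mu$. It is not identically zero, and it vanishes on every non-reconstructible measure in $\mathcal M_d$.

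## V. THE LIMITS OF RECONSTRUCTION

**Theorem 4.** *Let $\varrho$ be a probability measure on $[1,2]$.*

*(i) If $d\ge3$ and $\varrho$ is not a point mass, $\mathcal M_d$ contains an isentropic non-congruent pair. In polar coordinates on $\mathbb R^3$, both measures have density between $1/2$ and $3/2$ with respect to the product of $\varrho$ and the uniform measure on the sphere.*

*(ii) If $d\ge6$, $\mathcal M_d$ contains an isentropic non-congruent pair in which each measure is, in polar coordinates, the product of $\varrho$ and a mixture of the uniform measures on four disjoint great circles. If $\varrho$ is a point mass, both have $a(X)=1$ on their entire support.*

The singularity exponents of these measures are those of $\varrho$, increased by two in (i) and by one in (ii). Taking a multifractal $\varrho$ therefore gives multifractal counterexamples. By Section II B it suffices to treat $d=3$ and $d=6$.

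### A. Two quadrupole spirals in three dimensions

We use two pencils of matrices whose members are conjugate one by one but not simultaneously. This device comes from the construction of isospectral manifolds by Gordon and Wilson and by Schueth [15].

Consider the harmonic quadratic polynomials
$$
Y=2x_3(x_1+ix_2),\qquad \tilde Y=(x_1+ix_2)^2 .
$$
For every $b\in\mathbb C$, both real quadratic forms $\operatorname{Re}(bY)$ and $\operatorname{Re}(b\tilde Y)$ have eigenvalues $|b|,0,-|b|$. They therefore differ by an orthogonal transformation, which depends on $b$.

Write $X=R\omega$, let $d\omega$ be the uniform probability on the unit sphere, and put
$$
d\mu=\Big[1+\tfrac12\operatorname{Re}\big(e^{iR}\,Y(\omega)\big)\Big]\,d\omega\,d\varrho(R). \tag{5.1}
$$
Define $\tilde\mu$ in the same way with $\tilde Y$.

By the Funk–Hecke formula, a rotation invariant kernel on the sphere acts on all harmonics of degree two by one real scalar. So for each bounded radial $f$ there are functions $a_f$ and $b_f$ with
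$$
f*\mu(r\omega)=a_f(r)+\operatorname{Re}\big(b_f(r)Y(\omega)\big),\qquad f*\tilde\mu(r\omega)=a_f(r)+\operatorname{Re}\big(b_f(r)\tilde Y(\omega)\big).
$$
On each sphere about the origin these two functions differ by an orthogonal transformation. They are therefore equimeasurable, and $\mu,\tilde\mu$ are isentropic.

Both measures are centred, so a congruence would be an orthogonal map $O$. For $\varrho$-almost every $R$ we would have $\operatorname{Re}\big(e^{iR}(\tilde Y\circ O-Y)\big)=0$. Two different values of $R$ in $[1,2]$ then give $\tilde Y\circ O=Y$. But $\tilde Y$ is constant in the direction of $x_3$, whereas the derivative of $Y$ along a real vector $v$ is
$$
2v_3(x_1+ix_2)+2x_3(v_1+iv_2),
$$
which vanishes identically only for $v=0$. This proves (i).

In particular, $g_t*\mu$ and $g_t*\tilde\mu$ are non-congruent positive solutions of the heat equation in $\mathbb R^3$ which are equimeasurable at all times.

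### B. Four circles in six dimensions

The second example is modelled on partial transposition, which preserves the principal minors of a matrix with off-diagonal blocks of rank one; compare [16].

In $\mathbb C^3=\mathbb R^6$, with Hermitian product $(\cdot,\cdot)$, take
$$
u_1=\frac{(1,1,0)}{\sqrt2},\quad u_2=\frac{(1,i,0)}{\sqrt2},\quad u_3=\frac{(1,0,1)}{\sqrt2},\quad u_4=\frac{(1,0,i)}{\sqrt2}.
$$
Let $\tilde u_j=u_j$ for $j\le3$, and $\tilde u_4=(1,0,-i)/\sqrt2$. Let $\mu$ and $\tilde\mu$ be the laws of $Re^{i\sigma}u_J$ and $Re^{i\sigma}\tilde u_J$. Here $R$ has law $\varrho$, the angle $\sigma$ is uniform, $J$ equals $j$ with probability $j/10$, and the three are independent.

Since $\sigma$ is uniform, $\nu_z$ depends only on $|z|$ and the four numbers $|(z,u_j)|$. The law $\tilde\nu_z$ depends in the same way on $|z|$ and $|(z,\tilde u_j)|$. For $z_0\ne0$ put
$$
T(z_0,z_1,z_2)=(z_0,\ z_1,\ \bar z_2\,z_0/\bar z_0).
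$$
For fixed $z_0$ this is a reflection of the $z_2$-plane, so $T$ preserves the norm and Lebesgue measure. For every $c\in\mathbb C$,
$$
|z_0+\bar c\,\bar z_2z_0/\bar z_0|=|z_0+cz_2| .
$$
Hence $|(Tz,\tilde u_j)|=|(z,u_j)|$ for all $j$. It follows that $\tilde\nu_{Tz}=\nu_z$ and $\Lambda=\tilde\Lambda$.

A congruence would be a real orthogonal map. The four weights are different, so it would carry the plane $\mathbb Cu_j$ to $\mathbb C\tilde u_j$ for each $j$. Let $E_j$ be the orthogonal projection onto $\mathbb Cu_j$. The real trace
$$
\operatorname{tr}(E_1E_2E_3E_4)=2\operatorname{Re}\big[(u_1,u_2)(u_2,u_3)(u_3,u_4)(u_4,u_1)\big]
$$
would then be the same for both configurations. It equals $2\operatorname{Re}[(1+i)^2]/16=0$ for the first and $2|1+i|^2/16=1/4$ for the second. This proves (ii). ∎

## VI. FINAL REMARKS

Theorems 1–3 give the reconstruction theorem stated in the Introduction. They confirm the expectation of [3] that Rényi's entropies contain the full information about a multifractal, for all compactly supported planar measures and for broad classes in higher dimension. Once the resolution varies and the window is generic, a single order is enough, and it may be Shannon's. Theorem 4 shows that the expectation is false in general from dimension three on, for every isotropic coarse graining.

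Several questions remain.

* Theorem 1 concerns generic continuous windows, and its proof uses their fine structure. We have not decided whether the exact Gaussian, or the indicator of a ball, suffices for the positive results. An explicit sufficient set of data is the list of mixed Gaussian integrals in Proposition 1(iii).
* We have not treated a single integer order $\alpha\ge3$, measures of unbounded support, or stability under errors in the data.
* The exponent $1$ in (c) is optimal for $d\ge6$. For $d=3,4,5$ our results only place the critical exponent between $1$ and $2$.

## APPENDIX A

Here we prove Theorem 1. Put $\Phi_\alpha(u)=(u^\alpha-u)/(\alpha-1)$ and $\Phi_1(u)=u\ln u$. For an unnormalized window $k=e^{-|x|^2/2+h}$ and a triple $\omega=(\mu,\tilde\mu,\alpha)$, let
$$
D_k(\omega,\varepsilon)=\int\Big[\Phi_\alpha\big(\langle k(x-\varepsilon X)\rangle\big)-\Phi_\alpha\big(\langle k(x-\varepsilon\tilde X)\rangle\big)\Big]dx .
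$$
The two entropies agree at resolution $l$ exactly when $D_k(\omega,1/l)=0$, and $D_k(\omega,0)=0$. By dominated convergence, $D$ is jointly continuous in $(h,\omega,\varepsilon)$ when the measures are supported in a fixed ball and carry the weak topology.

Consider the triples with $\mu,\tilde\mu$ not isentropic and $\alpha\ne2,3,\dots$. For supports in a fixed closed ball, Proposition 1(ii) shows that they form an open subset of a locally compact separable metric space. The set of all these triples is thus a countable union of compact sets $\mathcal N$, each with supports in a fixed ball.

For such an $\mathcal N$, let $\mathcal O$ be the set of $h$ for which $D_k(\omega,\cdot)\not\equiv0$ for every $\omega\in\mathcal N$. It is open by compactness. By Baire's theorem it suffices to prove that it is dense.

Start with a smooth $h_0\in\mathcal H$ whose window $k_0$ equals a constant $c$ near the origin. Such functions are dense in $\mathcal H$. Fix $0<\delta<c/2$. Let $\mathcal F$ be the set of smooth radial $f$ with compact support in $\mathbb R^d\setminus\{0\}$ and $|f|\le\delta$.

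**Step 1: finitely many ripples separate $\mathcal N$.** For $f\in\mathcal F$ put
$$
S_f(\omega,\tau)=\int\Big[\Phi_\alpha\big(c+\langle f(x-\tau X)\rangle\big)-\Phi_\alpha\big(c+\langle f(x-\tau\tilde X)\rangle\big)\Big]dx .
$$
This is continuous in $\omega$, vanishes at $\tau=0$, and is bounded in $\tau$ by a multiple of $\|f\|_1$. Let $\mathsf d$ denote the forward difference of order $d+1$ in $\tau$, with unit step. We claim that for each $\omega\in\mathcal N$ there are $f\in\mathcal F$ and an integer $j\ge0$ with $\mathsf dS_f(\omega,j)\ne0$.

If not, each sequence $S_f(\omega,j)$ is a bounded polynomial in $j$, and hence zero. In particular, for $|s|\le1$,
$$
0=S_{sf}(\omega,1)=\sum_{n\ge2}\frac{s^n}{n!}\,\Phi^{(n)}_\alpha(c)\int\big[(f*\mu)^n-(f*\tilde\mu)^n\big]dx .
$$
The derivatives $\Phi_\alpha^{(n)}(c)=\alpha c^{\alpha-n}\prod_{i=2}^{n-1}(\alpha-i)$ are nonzero, so all the integrals vanish. Multiples of elements of $\mathcal F$ are dense among radial functions in $L^n$, and $\|f*\mu\|_n\le\|f\|_n$. Thus Proposition 1(ii) holds, which is a contradiction.

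By compactness there are pairs $(f_1,j_1),\dots,(f_m,j_m)$ and a number $\eta>0$ such that the compact sets
$$
\mathcal N_i=\{\omega\in\mathcal N:\ |\mathsf dS_{f_i}(\omega,j_i)|\ge\eta\}
$$
cover $\mathcal N$.

**Step 2: inserting one ripple.** Define successively
$$
k_i(x)=k_{i-1}(x)+f_i(x/\lambda_i),
$$
with $\lambda_i$ so small that the new term is supported in a ball on which $k_{i-1}=c$. The added terms have disjoint supports, and each $k_i$ is again smooth and equal to $c$ near the origin. For small $\lambda_i$ and $0\le\tau\le j_i+d+1$, a change of variables gives the exact identity
$$
D_{k_i}(\omega,\lambda_i\tau)=D_{k_{i-1}}(\omega,\lambda_i\tau)+\lambda_i^d\,S_{f_i}(\omega,\tau). \tag{A1}
$$

The derivative $\partial_\varepsilon^{d+1}D_{k_{i-1}}$ is bounded on $\mathcal N\times[0,1]$. Indeed, $k_{i-1}$ is smooth, positive, and Gaussian outside the unit ball. So $u=\langle k_{i-1}(x-\varepsilon X)\rangle$ satisfies
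$$
u\le C e^{-|x|^2/4},\qquad|\partial_\varepsilon^nu|\le C(1+|x|)^n\,u\quad(n\le d+1).
$$
For bounded $u$ and $1\le n\le d+1$ we also have $u^n|\Phi_\alpha^{(n)}(u)|\le Cu^b$, with some $b>0$ uniform on $\mathcal N$. The chain rule then gives an integrable majorant.

Apply $\mathsf d$ to (A1) at $\tau=j_i$. The first term on the right contributes $O(\lambda_i^{d+1})$. The second has modulus at least $\eta\lambda_i^d$ on $\mathcal N_i$. For small $\lambda_i$ we conclude that
$$
\inf_{\omega\in\mathcal N_i}\ \max_{0\le\varepsilon\le1}|D_{k_i}(\omega,\varepsilon)|>0 . \tag{A2}
$$

**Step 3: later ripples preserve (A2).** For $\varepsilon\le1$, the functions $\langle k_i(x-\varepsilon X)\rangle$ and $\langle k_{i-1}(x-\varepsilon X)\rangle$ differ only on a fixed ball, where both lie between two positive constants. Hence
$$
|D_{k_i}-D_{k_{i-1}}|\le C\lambda_i^d\|f_i\|_1\quad\text{on }\mathcal N\times[0,1].
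$$
Taking each $\lambda_i$ small enough, we keep all the earlier inequalities (A2).

The last window $k_m$ therefore corresponds to an element $h_m$ of $\mathcal O$, and $\|h_m-h_0\|_\infty\le2\delta/c$. Since $\delta$ was arbitrary, $\mathcal O$ is dense. ∎

## APPENDIX B

Here we prove Lemma 1. From $\Delta w_0=0$ and $\Delta(w_0\phi)=w_0$ we get
$$
2\nabla w_0\cdot\nabla\phi+w_0\Delta\phi=w_0 . \tag{B1}
$$
Consequently $\Delta(w_0F(\phi))=w_0\big(F''(\phi)|\nabla\phi|^2+F'(\phi)\big)$ for any $F$. With $\Delta w_2=w_1$ this gives (3.5). Since $\phi$ is not constant, (3.5) forces $F_2''\not\equiv0$.

On a smaller open set, $|\nabla\phi|$ is thus a function of $\phi$. So $\phi=G(u)$, where $G'\ne0$ and $|\nabla u|=1$. We normalize $u$ so that the level $u=0$ meets this set. The gradient lines of $u$ are straight lines, parametrized by $u$ with unit speed. Let $\sigma$ be arc length on the curve $u=0$, and $\kappa(\sigma)$ its signed curvature. In the coordinates $(\sigma,u)$ the metric is $du^2+(1+\kappa u)^2d\sigma^2$, and $\Delta u=\kappa/(1+\kappa u)$. Equation (B1) becomes
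$$
\partial_u\ln\big[(1+\kappa u)\,w_0^2\big]=\frac{1-G''(u)}{G'(u)} .
$$
The right side does not depend on $\sigma$. Hence
$$
\big(1+\kappa(\sigma)u\big)\,\frac{w_0(\sigma,u)^2}{w_0(\sigma,0)^2}=W(u) \tag{B2}
$$
for a single function $W$.

Along each normal line $w_0$ is a polynomial in $u$. So $W$ is a polynomial, and (B2) is an identity of polynomials in $u$. If $\kappa(\sigma)\ne0$, then $-1/\kappa(\sigma)$ is the only root of $W$ of odd multiplicity. If $\kappa(\sigma)=0$, there is no such root. Therefore $\kappa$ is constant. By (B2) and (3.4), each $w_j$ is then locally $w_0(\sigma,0)$ times a function of $u$.

Suppose $\kappa=0$. Then $(\sigma,u)$ are Cartesian coordinates, and $Z(\sigma)=w_0(\sigma,0)$ is a nonzero polynomial. The polynomial identities
$$
w_j(\sigma,u)\,Z(\sigma')=w_j(\sigma',u)\,Z(\sigma)
$$
hold everywhere. By (2.2) the same identity holds for $\partial_\theta(g_1*\mu)$, which tends to zero at infinity. Letting $\sigma\to\infty$ shows that this function vanishes. Then $\mu$ is rotation invariant, contrary to $w_0\ne0$.

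So $\kappa\ne0$, and the level curves are arcs of circles with a common centre $x_0$. In polar coordinates $(\rho,\vartheta)$ about $x_0$, all the $w_j$ are locally one function of $\vartheta$ times functions of $\rho$.

The harmonic polynomial $w_0$ has the form $\sum_nc_n\rho^n\cos(n\vartheta+c'_n)$. Trigonometric functions of different frequencies are linearly independent on any interval, so exactly one term is nonzero. Let $N$ be its degree. Every polynomial is a sum of homogeneous harmonic polynomials times powers of $\rho^2$. The same independence therefore shows that $w_j/w_0$ is a polynomial in $\rho^2$. Finally,
$$
\Delta(w_0\rho^{2n})=4n(n+N)\,w_0\rho^{2n-2},
$$
so $\Delta(w_0\phi)=w_0$ forces $\phi=\phi_0+\rho^2/(4N+4)$. ∎

## APPENDIX C

Here we prove Lemma 2. In the notation of (4.4), put $W(w)=\sum_\beta b_\beta(X_0,0)w^\beta$. Then $Q(x,X_0,0)=W(x-X_0)$, and we must show that $W=0$.

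Choose $s$ with $a(X_0)<s<1$, and let $B_r$ be the closed ball of radius $r$ about $X_0$. The function $r^{-s}\mu(B_r)$ is unbounded as $r\to0$, and is at most $r^{-s}$. Choose $r_j\ge1/j$ at which it reaches at least half of its supremum over $r\ge1/j$. Then $r_j\to0$ and
$$
\mu(B_{Rr_j})\le2R^s\mu(B_{r_j})\qquad(R\ge1).
$$
A subsequence of the measures $E\mapsto\mu(X_0+r_jE)/\mu(B_{r_j})$ thus converges vaguely to a positive measure $\tau$. This measure gives mass at least $1$ to the closed unit ball, and mass $O(R^s)$ to the ball of radius $R$.

Let $\zeta$ be smooth with compact support. Test (4.4), at $t=r_j$, against $\zeta((X-X_0)/r_j)$. This gives
$$
\sum_\beta\int b_\beta(X,r_j)\,(\partial^\beta\zeta)\Big(\frac{X-X_0}{r_j}\Big)\,d\mu(X)=0 .
$$
Dividing by $\mu(B_{r_j})$ and passing to the limit, we obtain $W(-\partial)\tau=0$.

Suppose $W\ne0$. The tempered distribution $\hat\tau$ is then supported in the proper real algebraic set $Z=\{\xi:W(-i\xi)=0\}$. We show that this is incompatible with the slow growth of $\tau$; compare [17]. We use the fact that, inside a fixed ball, the $\epsilon$-neighbourhood of a proper real algebraic set has volume $O(\epsilon)$ [18].

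Take a Schwartz function $\chi\ge0$ with $\chi(0)=1$, positive on the closed unit ball, and with $\hat\chi$ supported in the unit ball. For instance, take the squared modulus of the Fourier transform of a smooth probability density supported in the ball of radius $1/2$.

The measure $\chi(\cdot/R)\,\tau$ has mass $O(R^s)$. Its Fourier transform is therefore bounded by $O(R^s)$, and it is supported within distance $1/R$ of $Z$. By Parseval's formula,
$$
\int\chi(y)\,\chi(y/R)\,d\tau(y)=O(R^{s-1})\longrightarrow0 .
$$
But the left side tends to $\int\chi\,d\tau>0$. Hence $W=0$. ∎
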